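# EXACT SLOPE FORMULAS FOR ERROR BOUNDS OF A VECTOR-VALUED MAP AND A SHARP CONTINUITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha estimated the global error bound of a level closed map $f$ from a complete metric space into an ordered Banach space, taken uniformly over the levels $\gamma\not\le\alpha$, by two different slopes. We introduce an intermediate slope. It determines this bound up to a constant for every generating cone, and exactly for Banach lattices, self-dual cones and order unit norms. If $f$ has a closed epigraph and all levels are allowed, it is exact for every closed pointed convex cone. We then ask when the bound over all levels equals the infimum of the strong slopes of the normalized positive linear scalarizations of $f$. On an infinite-dimensional Hilbert space, this holds for all ordered Banach ranges and all maps with a given concave local modulus of continuity $\omega$ if and only if $\int_0^1 t\,\omega(t)^{-2}dt=\infty$. We find the corresponding tests for $\ell_p$ and $L_p$, $1<p<\infty$. Sufficiency is proved on all complete metric spaces that satisfy an umbel inequality.

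## 1. Introduction

Let $\sigma_\gamma$ be the best constant in the global error bound for the lower level set $[f\le\gamma]$. For a lower semicontinuous scalar function on a complete metric space, Azé and Corvellec [1] proved that $\inf_{\gamma\ge\alpha}\sigma_\gamma$ equals the infimum of the strong slope outside $[f\le\alpha]$.

Bednarczuk and Kruger [5] defined lower and upper slopes for a vector-valued map. For level closed maps and cones with nonempty interior, Ha [10, Theorem 4.1] obtained

$$\inf_{\gamma\not\le\alpha}\ \inf_{x\notin[f\le\gamma]}{}^-|\nabla f|(x)\ \le\ \inf_{\gamma\not\le\alpha}\sigma_\gamma\ \le\ \inf_{x\notin[f\le\alpha]}{}^+|\nabla f|(x).\tag{1}$$

The two ends need not agree. For the identity of the Euclidean space $\mathbb R^n$, ordered by $\mathbb R^n_+$, they are $1/\sqrt n$ and $1$.

We replace (1) by equalities in two stages. First, a *middle slope* computes the central term of (1) up to a constant $\lambda$ of the cone, and $\lambda=1$ in the usual ordered spaces (Theorem 4.1). The proof follows the Ekeland scheme of [1] and of Ioffe [11]. When all levels are allowed, the result is a variant of Ioffe's slope criteria for metric regularity, applied to $x\mapsto f(x)+K$.

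The second stage is our main contribution. It concerns the formula

$$\inf_{\gamma\in Y}\sigma_\gamma=\inf\{|\nabla(w\circ f)|(x)\mid x\in X,\ w\in K^*,\ \|w\|=1\},\tag{2}$$

which uses only ordinary strong slopes, and its counterpart for the levels $\gamma\not\le\alpha$. The closest earlier results are the coderivative criterion for metric regularity between Asplund spaces [14, Chapter 4] and the work of Mordukhovich and Nghia [15] on Lipschitzian cone constraints with a general Banach range. Both need a linear domain.

We prove (2) for arbitrary Banach ranges, on a large class of metric spaces, and for maps that need not be Lipschitz (Theorem 5.1). On Hilbert spaces, $\ell_p$ and $L_p$ with $1<p<\infty$, we determine exactly how much continuity is needed (Theorem 5.2 and Corollary 5.1). For example, on an infinite-dimensional Hilbert space the modulus $t\log^a(1/t)$ guarantees (2) for all ranges precisely when $a\le1/2$.

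The proofs borrow from the metric geometry of trees. The umbel inequality is due to Baudier and Gartland [3]. The stabilization of distances and the summation over scales follow ideas in [3, 4, 12, 13], and the tree embedding is a small-scale version of those of Bourgain [8] and Tessera [17]. We also use Blackwell's approachability argument [7]. Building a counterexample from a rough convex function is an idea of Fabian and Mordukhovich [9].

Sections 2 and 3 contain the scalarizing functions and the slopes. Section 4 treats level closed maps, and Section 5 treats linear scalarizations. Section 6 gives an application to weak sharp Pareto minima.

*Notations.* Throughout, $X$ is a complete metric space and $Y\ne\{0\}$ is a real Banach space with closed unit ball $\mathbb B$. It is ordered by a closed pointed convex cone $K$, with dual cone $K^*$, and $S^*:=\{w\in K^*\mid\|w\|=1\}$. The map $f:X\to Y\cup\{+\infty\}$ has a nonempty domain, and $\operatorname{epi}f:=\{(x,y)\in X\times Y\mid f(x)\le y\}$. It is *level closed* if all the sets $[f\le\gamma]$ are closed. We write $wf$ for $w\circ f$, $d_A$ for the distance to $A$, and $[t]_+:=\max\{t,0\}$.

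We use Ekeland's principle in the following form. If $\varphi$ is continuous and bounded below on a complete metric space $(M,\rho)$ and $z_0\in M$, then some $z$ with $\varphi(z)+\rho(z,z_0)\le\varphi(z_0)$ minimizes $\varphi+\rho(\cdot,z)$.

## 2. Scalarizing functions

The definition of the distance and the separation theorem give

$$d_{-K}(y)=\inf_{v\ge y}\|v\|=\sup_{w\in S^*}[w(y)]_+,\qquad d_{Y\setminus K}(y)=\inf_{w\in S^*}[w(y)]_+.\tag{3}$$

Let $\mathcal W$ be the family of nonempty convex weak* compact sets $W\subset K^*$ such that $\|w\|\ge1$ for all $w\in W$. Our scalarizing functions are the support functions $h_W(y):=\max_{w\in W}w(y)$.

Two constants of the cone will appear (with $\inf\emptyset=+\infty$):

$$\lambda:=\sup_{\|v\|\le1}\inf\{\|k\|\mid k\in K,\ k\ge v\},\qquad \kappa:=\inf\{\|e\|\mid e+\mathbb B\subset K\}.$$

One has $1\le\lambda\le\kappa$. By the Krein–Šmulian theorem, $\lambda<\infty$ exactly when $K$ is generating, that is, $K-K=Y$.

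**Example 2.1.** We have $\lambda=1$ in each of the following cases:

- a Banach lattice, with $k=v^+$;
- a Hilbert space with a self-dual cone, with $k$ the projection of $v$ onto $K$;
- a space normed by an order unit $e$, with $k=e$.

For the Euclidean cone $\mathbb R^n_+$ we have $\kappa=\sqrt n$.

**Proposition 2.1.** *If $K$ is generating and $f$ is level closed, then $\operatorname{epi}f$ is closed.*

*Proof.* Let $(x_n,y_n)\in\operatorname{epi}f$ converge to $(x,y)$. We may assume $\|y_n-y\|\le4^{-n}$. Choose $k_n\in K$ with $k_n\ge y_n-y$ and $\|k_n\|\le2\lambda4^{-n}$, and put $k:=\sum_n2^nk_n$. Then $f(x_n)\le y+2^{-m}k$ for $n\ge m$. Hence $f(x)\le y+2^{-m}k$ for all $m$, and so $f(x)\le y$. □

## 3. Slopes of a vector-valued map

The strong slope of a scalar function $g$ is $|\nabla g|(x):=\limsup_{u\to x}[g(x)-g(u)]_+/d(x,u)$. For the slopes of [5] we use the representations of [10, Theorem 3.1]:

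$${}^-|\nabla f|(x)=\limsup_{u\to x}\frac{d_{Y\setminus K}(f(x)-f(u))}{d(x,u)},\qquad {}^+|\nabla f|(x)=\limsup_{u\to x}\frac{d_{-K}(f(x)-f(u))}{d(x,u)}.$$

Here $u\ne x$ ranges over the domain. These slopes are $0$ at isolated points of the domain and $+\infty$ outside it.

**Definition 3.1.** Let $(x,y)\in\operatorname{epi}f$. The *middle slope* ${}^\diamond|\nabla f|(x,y)$ is the infimum of all $\sigma\ge0$ for which there are $W\in\mathcal W$ and $r>0$ such that

$$h_W(f(u)-y)\ge-\sigma d(u,x)\quad\text{whenever } u\in\operatorname{dom}f,\ \ d(u,x)+d_{-K}(f(u)-y)<r.\tag{4}$$

We put ${}^\diamond|\nabla f|(x):={}^\diamond|\nabla f|(x,f(x))$.

**Proposition 3.1.** *Let $(x,y)\in\operatorname{epi}f$.*

(i) *${}^\diamond|\nabla f|(x)\le{}^\diamond|\nabla f|(x,y)$.*

(ii) *If $w\in S^*$ and $w(y-f(x))=0$, then ${}^\diamond|\nabla f|(x,y)\le|\nabla(wf)|(x)$.*

(iii) *${}^-|\nabla f|(x)\le{}^\diamond|\nabla f|(x)\le{}^+|\nabla f|(x)$.*

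(iv) *If $\operatorname{int}K\neq\emptyset$, then ${}^\diamond|\nabla f|(x)\le\kappa\,{}^-|\nabla f|(x)$.*

*Proof.* Assertion (i) holds because $h_W$ and $d_{-K}$ are monotone. For (ii), take $W=\{w\}$.

(iii) The second inequality follows from (ii) and (3). For the first, suppose that (4) holds with $y=f(x)$. Let $d(u,x)<r$ and $t:=d_{Y\setminus K}(f(x)-f(u))>0$. Then $f(u)\le f(x)$, so (4) applies to $u$. By (3), $h_W(f(u)-f(x))\le-t$. Hence $t\le\sigma d(u,x)$.

(iv) Let $e+\mathbb B\subset K$. Then $w(e)\ge\|w\|$ on $K^*$, so $W:=\{w\in K^*\mid w(e)=\|e\|\}$ belongs to $\mathcal W$. Each $w\in S^*$ has a multiple $cw\in W$ with $0<c\le\|e\|$. By (3), $h_W(-v)\ge-\|e\|\,d_{Y\setminus K}(v)$ for all $v$. Take $v=f(x)-f(u)$, and then take the infimum over $e$. □

## 4. Slopes and global error bounds of lower level sets

As in [10], $\sigma_\gamma$ is the supremum of all $\sigma\ge0$ such that

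$$\sigma\, d(x,[f\le\gamma])\le d_{-K}(f(x)-\gamma)\quad\text{for all }x\in\operatorname{dom}f,$$

with $\sigma_\gamma:=0$ if $[f\le\gamma]=\emptyset$. For $\Gamma\subset Y$ put

$$\sigma_\Gamma:=\inf_{\gamma\in\Gamma}\sigma_\gamma,\qquad \mu_\Gamma:=\inf\{{}^\diamond|\nabla f|(x,y)\mid (x,y)\in\operatorname{epi}f,\ y\in\Gamma\}.$$

We call $\Gamma$ an *open upper set* if it is nonempty and open and $\Gamma+K\subset\Gamma$. Examples are $Y$ and the set $\Gamma_\alpha:=\{\gamma\mid\gamma\not\le\alpha\}$ used in (1).

**Theorem 4.1.** *Assume that $\operatorname{epi}f$ is closed, and let $\Gamma$ be an open upper set.*

(i) *$\sigma_{\operatorname{cl}\Gamma}=\sigma_\Gamma\le\mu_\Gamma$.*

(ii) *If $K$ is generating, then $\mu_\Gamma\le\lambda\sigma_\Gamma$. In particular, $\sigma_\Gamma=\mu_\Gamma$ when $\lambda=1$.*

(iii) *For every $K$, $\ \sigma_Y=\mu_Y=\inf_{x\in\operatorname{dom}f}{}^\diamond|\nabla f|(x)$.*

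*Proof.* (i) We may assume $\sigma_\Gamma>0$. Let $0<\tau<\sigma_\Gamma$. For all $x\in\operatorname{dom}f$ and $\gamma\in\Gamma$ there is a point $u$ with

$$f(u)\le\gamma,\qquad \tau d(u,x)\le d_{-K}(f(x)-\gamma).\tag{5}$$

Suppose that (4) holds at $(x,y)$ with $y\in\Gamma$, and let $0<\theta<1$. Separating $W$ from the dual ball of radius $\theta$ gives a unit vector $v$ with $w(v)>\theta$ on $W$. For small $t>0$, apply (5) to $\gamma=y-tv$. Then (4) applies to the resulting $u$ and gives $-\theta t\ge-\sigma t/\tau$. Thus $\sigma\ge\theta\tau$, which proves $\sigma_\Gamma\le\mu_\Gamma$.

Next, let $\gamma\in\operatorname{cl}\Gamma$, $x_0\in\operatorname{dom}f$ and $\epsilon>0$. Choose $\gamma_n\in\Gamma$ with $\sum_n\|\gamma_n-\gamma\|\le\epsilon$, and obtain $x_n$ by applying (5) to $x_{n-1}$ and $\gamma_n$. Then

$$\tau\sum_n d(x_n,x_{n-1})\le d_{-K}(f(x_0)-\gamma)+2\epsilon .$$

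So $(x_n)$ converges, and its limit lies in $[f\le\gamma]$. Hence $\sigma_\gamma\ge\tau$.

We prove (ii) and (iii) together. Fix $\gamma\in\Gamma$ with $\sigma_\gamma<\infty$, where $\Gamma=Y$ in case (iii). Let $\sigma>\lambda\sigma_\gamma$ in case (ii), and $\sigma>\sigma_\gamma$ in case (iii). By (3), there are $x_0$ and $k\in Y$ with

$$f(x_0)\le\gamma+k,\qquad\|k\|<\sigma\, d(x_0,[f\le\gamma]),$$

and in case (ii) we can take $k\in K$. Put $N(v):=\|v\|+Md_K(v)$. In case (iii) we take $M=0$. In case (ii) we take $M$ so large that $\gamma+(2\|k\|/M)\mathbb B\subset\Gamma$. In both cases $N(k)=\|k\|$.

Let $0<\delta<1/2$. Apply Ekeland's principle to $(u,z)\mapsto N(z-\gamma)$ on $\operatorname{epi}f$, with the metric $\sigma d+\delta\|\cdot\|$ and the starting point $(x_0,\gamma+k)$. We obtain $(x,y)\in\operatorname{epi}f$ such that $a:=y-\gamma$ satisfies $N(a)+\sigma d(x,x_0)\le\|k\|$ and

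$$N(z-\gamma)-N(a)+\delta\|z-y\|\ge-\sigma d(u,x)\quad\text{for all }(u,z)\in\operatorname{epi}f.$$

The first inequality shows that $x\notin[f\le\gamma]$, so $a\ne0$. It also shows that $y\in\Gamma$.

Define

$$g(v):=\inf_{v'\ge v}\{N(a+v')-N(a)+\delta\|v'\|\}.$$

This function is finite, convex, monotone and Lipschitz, say of rank $\Lambda$. It satisfies

$$g(0)\le0,\qquad g(-a)\le-(1-\delta)\|a\|,\qquad g(f(u)-y)\ge-\sigma d(u,x).$$

Let $r:=\delta\|a\|/(\sigma+\Lambda)$. Take $u$ as in (4), put $v:=f(u)-y$, and choose $w\in\partial g(v)$. Then $w\in K^*$, $\|w\|\le\Lambda$, and

$$-\sigma d(u,x)\le g(v)-g(0)\le w(v)\le\Lambda r .$$

Moreover,

$$w(a)\ge g(v)-g(-a)-w(v)\ge(1-2\delta)\|a\|.$$

Therefore (4) holds with the constant $\sigma/(1-2\delta)$ and the set

$$W:=\{w\in K^*\mid \|w\|\le\Lambda/(1-2\delta),\ w(a)\ge\|a\|\}.$$

The case $u=x$ shows that $W\neq\emptyset$, so $W\in\mathcal W$. Letting $\delta\to0$ gives $\mu_\Gamma\le\sigma$. Together with (i) and Proposition 3.1(i), this proves both assertions. □

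**Corollary 4.1.** *Let $\operatorname{int}K\ne\emptyset$ and let $f$ be level closed. Then*

$$\max\Big\{\inf_x{}^\diamond|\nabla f|(x),\ \frac{\mu_{\Gamma_\alpha}}\lambda\Big\}\le\inf_{\gamma\not\le\alpha}\sigma_\gamma\le\mu_{\Gamma_\alpha}\le\inf_{x\notin[f\le\alpha]}\min\big\{{}^+|\nabla f|(x),\ \kappa\,{}^-|\nabla f|(x)\big\}.$$

*For every such cone, the constant $\kappa$ is optimal.*

*Proof.* Combine Propositions 2.1 and 3.1 with Theorem 4.1. For the identity of $Y$ we have $\sigma_\gamma=1$ for all $\gamma$, and ${}^-|\nabla f|\equiv1/\kappa$. □

**Remark 4.1.** Corollary 4.1 contains (1). If $\dim Y=1$, it is the scalar equality. If $\dim Y\ge2$, choose $v\notin K\cup(-K)$. For each $x$, the level $\gamma=tv$ with $t$ large satisfies both $\gamma\not\le\alpha$ and $f(x)\not\le\gamma$. So the left side of (1) equals $\inf_x{}^-|\nabla f|(x)$.

## 5. Slopes of linear scalarizations

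A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. A map $f:X\to Y$ is *locally $\omega$-continuous* if every point has a neighborhood on which $\|f(x)-f(u)\|\le L\omega(d(x,u))$ for some $L$. For $1\le p<\infty$ put

$$I_p(\omega):=\int_0^1\frac{t^{p-1}}{\omega(t)^p}\,dt .$$

By Fubini's theorem, $I_p(\omega)=\int_0^\infty\min\{1,\omega^{-1}(s)\}^ps^{-p-1}ds$. Since $\omega^{-1}$ is monotone, it follows that for every $b>0$,

$$I_p(\omega)<\infty\iff\sum_{l\ge1}\big(2^l\omega^{-1}(b2^{-l})\big)^p<\infty.\tag{6}$$

**5.1. The exact formula.** We use the following form of the umbel inequality of [3].

**Definition 5.1.** The space $X$ has property $(U_p)$ if there is $c>0$ such that, for all $a,b\in X$ and all bounded sequences $(x_i)$ in $X$,

$$\inf_i\Big(\frac{d(a,x_i)}2\Big)^p+c\inf_{i\ne j}d(x_i,x_j)^p\le\frac12d(a,b)^p+\frac12\sup_i d(b,x_i)^p.$$

**Example 5.1.** The property passes to subsets. In (i) and (ii), write $u=b-a$ and $v_i=x_i-b$.

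(i) Suppose that a norm satisfies $\|\frac{u+v}2\|^p+c_0\|u-v\|^p\le\frac12(\|u\|^p+\|v\|^p)$ with $c_0>0$. Then $(U_p)$ holds, because $\|u-v_i\|\ge\|x_1-x_2\|/2$ for $i=1$ or $i=2$. This covers Hilbert spaces with $p=2$. It also covers $L_q$, $1<q<\infty$, with $p=\max\{q,2\}$; see [2].

(ii) The space $\ell_p$ has $(U_p)$ for every $1<p<\infty$. Pass to a subsequence such that $v_i\to v$ weakly and $\|v_i-v\|\to h$. Then $\|z+v_i\|^p\to\|z+v\|^p+h^p$ for all $z$. Hence $\inf_{i\ne j}\|v_i-v_j\|^p\le2h^p$ and

$$\lim_i\Big\|\frac{u+v_i}2\Big\|^p+\Big(\frac12-2^{-p}\Big)h^p\le\frac12\|u\|^p+\frac12\lim_i\|v_i\|^p .$$

(iii) Alexandrov spaces of nonnegative curvature, including the quadratic Wasserstein space over $\mathbb R^n$, have $(U_2)$. They satisfy $\sum_{i,j}t_it_jd(z_i,z_j)^2\le2\sum_it_id(b,z_i)^2$ for all probability vectors $(t_i)$; see [16]. Apply this to $a,x_1,x_2$ with the weights $\frac12,\frac14,\frac14$.

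For an open upper set $\Gamma$, define

$$\nu_\Gamma:=\inf\{|\nabla(wf)|(x)\mid x\in X,\ w\in S^*,\text{ and } f(x)+k\in\Gamma\text{ for some }k\in K\text{ with }w(k)=0\}.$$

Thus $\nu_Y$ is the right side of (2). For $\Gamma=\Gamma_\alpha$, every $w\in S^*$ counts at points outside $[f\le\alpha]$. At points of $[f\le\alpha]$, only those $w$ count that vanish at some nonzero vector of $K$.

**Theorem 5.1.** *Let $f:X\to Y$ be locally $\omega$-continuous, and assume one of the following:*

(H1) *$X$ has property $(U_p)$ and $I_p(\omega)=\infty$;*

(H2) *$X$ is locally compact and $\liminf_{t\downarrow0}\omega(t)^2/t=0$.*

*Then formula (2) holds, whatever $Y$ and $K$ are.*

*Suppose in addition that $f$ is locally Lipschitz, or that $Y=C(T)$ for a compact Hausdorff space $T$, with the pointwise order and any equivalent norm. Then $\mu_\Gamma=\nu_\Gamma$ for every open upper set $\Gamma$. If also $\lambda=1$, then*

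$$\inf_{\gamma\not\le\alpha}\sigma_\gamma=\nu_{\Gamma_\alpha}.$$

The proof rests on a result about suprema of scalar functions.

**Proposition 5.1.** *Assume (H1) or (H2). Let $\mathcal G$ be a nonempty convex set of real functions on the open ball $U$ with center $x_0$ and radius $R$. Suppose there are $L,\tau>0$ such that*

$$g(x_0)=0,\qquad|g(x)-g(u)|\le L\omega(d(x,u)),\qquad|\nabla g|(x)\ge\tau$$

*for all $g\in\mathcal G$ and $x,u\in U$. Then $\varphi:=\sup_{g\in\mathcal G}g$ satisfies $|\nabla\varphi|(x_0)\ge\tau$.*

*Proof.* Suppose that $|\nabla\varphi|(x_0)<\sigma<\tau_1<\tau_2<\tau$. Fix $0<r<R$ such that $\varphi\ge-\sigma r$ on the closed ball with center $x_0$ and radius $r$. Under (H2), choose this ball compact. Note that (H1) also implies $\liminf_{t\downarrow0}\omega(t)^2/t=0$, since otherwise $I_p(\omega)$ would be finite.

*Step 1: finitely many functions can be decreased together.* Let $g_1,\dots,g_m\in\mathcal G$, $s>0$ and $d(x,x_0)+s<R$. We claim that some $u$ satisfies

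$$d(u,x)\le s,\qquad g_i(u)\le g_i(x)-\tau_1s\quad(i=1,\dots,m).\tag{7}$$

First consider one function $g\in\mathcal G$, and let $d(z,x_0)+t<R$. Apply Ekeland's principle, with the metric $\tau_2d$ and the starting point $z$, on the closed ball with center $z$ and radius $t$. Since $|\nabla g|>\tau_2$, the resulting point $z'$ must satisfy $d(z',z)=t$. Hence $g(z')\le g(z)-\tau_2t$.

Now let $0<t<s$ and $n:=\lfloor s/t\rfloor$. We construct $u_0=x,u_1,\dots,u_n$. Given $u_j$, put

$$a_j:=\big(g_i(u_j)-g_i(x)+\tau_2jt\big)_{i\le m}\in\mathbb R^m.$$

Let $g$ be the convex combination of the $g_i$ with weights proportional to the positive part $a_j^+$; if $a_j^+=0$, use any weights. Obtain $u_{j+1}$ from $u_j$ by the preceding paragraph. Then $\langle a_j^+,a_{j+1}-a_j\rangle\le0$. In the Euclidean norm, it follows that

$$|a_{j+1}^+|^2\le|a_j^++a_{j+1}-a_j|^2\le|a_j^+|^2+m(L\omega(t)+\tau t)^2.$$

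So $|a_n^+|^2\le ms(L\omega(t)+\tau t)^2/t$. This tends to $0$ along some sequence $t\downarrow0$, while $nt\to s$. For a suitable $t$, the point $u=u_n$ satisfies (7).

*Step 2: a tree of descents.* Fix $N=2^M$, $s:=r/N$ and $\eta>0$. For the sets $A\subset\mathbb N$ with $|A|\le N$, we choose points $x_A$ and functions $g_A\in\mathcal G$ with $g_A(x_A)\ge\varphi(x_A)-\eta$. The construction is by induction on $\max A$.

Put $x_\emptyset:=x_0$. If $\max A=n$, obtain $x_A$ by applying (7) at $x_{A\setminus\{n\}}$ to the finitely many functions $g_B$ with $B\subset\{1,\dots,n-1\}$. Then $d(x_A,x_0)\le|A|s\le r$.

Write $A<B$ if every element of $A$ is smaller than every element of $B$. Let $P<A<B$, with $|P|=i$ and $|A|=|B|=j-i$, where $0\le i<j\le N$. The function $g_{P\cup A}$ drops by at least $\tau_1s$ at each step from $x_P$ to $x_{P\cup B}$. Comparing its values at $x_{P\cup A}$ and $x_{P\cup B}$ gives

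$$\varphi(x_{P\cup A})-\eta\le\varphi(x_P)-\tau_1(j-i)s+L\omega\big(d(x_{P\cup A},x_{P\cup B})\big).$$

The numbers $\varphi(x_P)$, $d(x_P,x_{P\cup A})$ and $d(x_{P\cup A},x_{P\cup B})$ are bounded. By Ramsey's theorem, after restricting to subsets of an infinite subset of $\mathbb N$, they lie within $\eta$ of constants $\varphi_i$, $a_{ij}$ and $b_{ij}$, respectively. Let $\eta\to0$ along a sequence for which these finitely many constants converge. Their limits, denoted by the same letters, satisfy

$$\varphi_0=0,\qquad-\sigma r\le\varphi_j\le L\omega(js),\qquad0\le a_{ij}\le(j-i)s,\tag{8}$$

$$\varphi_j-\varphi_i\le-\tau_1(j-i)s+L\omega(b_{ij}).\tag{9}$$

Under (H2), consider the points $x_{B_1},x_{B_2},\dots$, where $B_1<B_2<\cdots$ have $N$ elements each. They lie in a compact set, so $b_{0N}=0$. Then (8) and (9) give $-\sigma r\le-\tau_1r$, a contradiction.

From now on assume (H1). Apply $(U_p)$ to $a=x_P$, $b=x_{P\cup A}$ and the points $x_{P\cup A\cup B_l}$, where $A<B_1<B_2<\cdots$ and $|B_l|=k-j$. In the limit we get

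$$(a_{ik}/2)^p+c\,b_{jk}^p\le\tfrac12(a_{ij}^p+a_{jk}^p)\qquad(0\le i<j<k\le N).\tag{10}$$

*Step 3: summation over scales.* For $0\le l\le M$ put $n:=2^{M-l}$, $h:=ns=r2^{-l}$, and

$$E_l:=\frac1N\sum_{i=0}^{N-n}\Big(\frac{a_{i,i+n}}h\Big)^p,\qquad D_l:=\frac1N\sum_{j=n}^{N-n}\Big(\frac{b_{j,j+n}}h\Big)^p.$$

For $l\ge1$, summing (10) over the triples $(i,i+n,i+2n)$ gives $E_{l-1}+cD_l\le E_l$. Since $E_M\le1$ by (8), we obtain

$$\sum_{l=1}^MD_l\le1/c.\tag{11}$$

Next, for $l\ge2$, sum (9) over the pairs $(j,j+n)$ with $n\le j\le N-n$. By (8), the left sides add up to

$$\sum_{j=N-n+1}^N\varphi_j-\sum_{j=n}^{2n-1}\varphi_j\ge-n\sigma r-nL\omega(2h).$$

Consequently,

$$L\sum_{j=n}^{N-n}\omega(b_{j,j+n})\ge n\big[\tau_1(r-2h)-\sigma r-L\omega(2h)\big].$$

There is $l_0\ge2$, independent of $M$, such that the bracket is at least $(\tau_1-\sigma)r/2$ for $l\ge l_0$. Put $\beta:=(\tau_1-\sigma)/(2L)$. Since $nr=Nh$, for these $l$ we have

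$$\frac1N\sum_{j=n}^{N-n}\omega(b_{j,j+n})\ge\beta h.$$

The function $t\mapsto\omega(t^{1/p})$ is concave. Pad the sum with zeros to $N$ terms and apply Jensen's inequality. This gives $D_l\ge(\omega^{-1}(\beta h)/h)^p$. By (11),

$$\sum_{l=l_0}^M\big(2^l\omega^{-1}(\beta r2^{-l})\big)^p\le r^p/c\qquad\text{for every }M.$$

By (6), this contradicts $I_p(\omega)=\infty$. □

*Proof of Theorem 5.1.* The map $f$ is continuous, so Theorem 4.1 applies. Proposition 3.1(ii) gives $\mu_\Gamma\le\nu_\Gamma$. It remains to prove the reverse inequality in the three cases of the statement.

Suppose that (4) holds at $(x_0,y)$, where $y\in\Gamma$, and put $k:=y-f(x_0)\in K$. We must show that $\nu_\Gamma\le\sigma$. Proposition 5.1, applied to the functions $wf-wf(x_0)$, has the following consequence.

> (∗) Let $V\subset K^*$ be bounded and convex, and let $\sup_{w\in V}w(f(u)-f(x_0))\ge-\sigma d(u,x_0)$ near $x_0$. Then for every $\epsilon>0$ there are $w\in V$ and $x$ with $d(x,x_0)<\epsilon$ and $|\nabla(wf)|(x)<\sigma+\epsilon$.

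*The case $\Gamma=Y$.* Since $w(k)\ge0$ on $W$, we may take $V=W$. Since $\|w\|\ge1$ on $W$, normalizing $w$ gives $\nu_Y\le\sigma+\epsilon$. This proves (2).

For the other cases put $W_\epsilon:=\{w\in W\mid w(k)\le\epsilon^2\}$. A functional attaining the maximum in (4) satisfies $w(k)\le w(f(u)-f(x_0))+\sigma d(u,x_0)$. It therefore lies in $W_\epsilon$ when $u$ is near $x_0$.

*The case of a map that is Lipschitz of rank $L$ near $x_0$.* Apply (∗) with $V=W_\epsilon$. Then $-w$ is an $\epsilon^2$-subgradient of the indicator function of $K$ at $k$. The Brøndsted–Rockafellar theorem gives $k'\in K$ and $w'\in K^*$ with

$$w'(k')=0,\qquad\|k'-k\|\le\epsilon,\qquad\|w'-w\|\le\epsilon.$$

For small $\epsilon$ we have $f(x)+k'\in\Gamma$. Hence $\nu_\Gamma\le(\sigma+\epsilon+L\epsilon)/(1-\epsilon)$, and we let $\epsilon\to0$.

*The case $Y=C(T)$.* Put $\chi:=\min\{1,[2-2k/\epsilon]_+\}$ and $k':=[k-\epsilon]_+$. Then $\chi k'=0$ and $0\le1-\chi\le2k/\epsilon$. In particular, $v-k\le\chi v$ whenever $\|v\|_\infty\le\epsilon/2$. So (∗) applies to $V:=\{w(\chi\,\cdot)\mid w\in W_\epsilon\}$.

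Every member of $V$ vanishes at $k'$. Its norm is at least $1-O(\epsilon)$, because $|w(v)-w(\chi v)|\le2\epsilon\|v\|_\infty$ for $w\in W_\epsilon$. For small $\epsilon$ we again have $f(x)+k'\in\Gamma$. Letting $\epsilon\to0$ gives $\nu_\Gamma\le\sigma$. □

**Example 5.2.** The equality $\sigma_{\Gamma_\alpha}=\mu_{\Gamma_\alpha}$ can fail when $\lambda>1$. Let $Y$ be the Euclidean plane, and let $K^*$ be generated by $w_{1,2}=(\pm\sqrt3/2,1/2)$. Let $\|\cdot\|'$ be the norm with unit ball $\operatorname{co}\{\pm w_1,\pm w_2\}$. Fix an open disc $O\subset-K$ with center $z$ and radius $\rho$. Let $X$ be the plane with the length metric that uses $\|\cdot\|'$ in $O$ and the Euclidean norm elsewhere. Take $f(x)=x$ and $\alpha=0$.

Outside $-K$, every $wf$ with $w\in S^*$ has slope $1$. On $-K$ only $w_1$ and $w_2$ count, and their slopes are also $1$. By Theorem 5.1, $\mu_{\Gamma_0}=\nu_{\Gamma_0}=1$.

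Now take $u=(1,1)/\sqrt2\in K^*\setminus K$ and $\gamma=z-tu$, with $t$ large. Then $\gamma\not\le0$ and $d_{-K}(z-\gamma)=t$. A path from $z$ to $\gamma-K$ that first leaves $O$ at $z+\rho v$ has length at least $t+\rho(\|v\|'+\langle u,v\rangle)$. Since $\|\cdot\|'\ge\|\cdot\|$ and $\|u\|'>1$, the last parenthesis has a positive minimum on the unit circle. Hence $\sigma_\gamma<1$.

**5.2. Sharpness of the integral condition.** When the integral converges, the linear scalarizations may fail to give any uniform error bound.

**Theorem 5.2.** *Let $1\le p<\infty$. Let $X$ be a Banach space containing a sequence $(v_n)$ such that, for some $C$ and all finitely supported $(a_n)$,*

$$\max_n|a_n|\le\Big\|\sum_na_nv_n\Big\|\le C\Big(\sum_n|a_n|^p\Big)^{1/p}.\tag{12}$$

*Let $Y=C[0,1]$ with its usual norm and order, let $\Gamma$ be an open upper set, and let $\omega$ be a modulus with $I_p(\omega)<\infty$. Then there is a locally $\omega$-continuous map $f:X\to Y$ such that*

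$$|\nabla(wf)|(x)\ge1\quad\text{for all }x\in X,\ w\in S^*,\qquad\text{but}\qquad\sigma_\Gamma=0.$$

*Proof.* Replacing $\omega(t)$ by $\omega(t)+t$ changes neither the class of maps nor the convergence of the integral. So we may assume that the left derivative $\omega'_-$ is at least $1$.

*Step 1: a tree in $Y$.* Let $\mathbf e$ be the constant function $1$, so that $w(\mathbf e)=1$ on $S^*$. Put $q(y):=\max y$ and $\Pi(y):=y-q(y)\mathbf e$. Then $\Pi$ is Lipschitz and $q\circ\Pi=0$.

Given $y$ and $r>0$, choose two distinct points where $y>q(y)-r/2$. Choose $h=h(y,r)\in Y$ of norm one taking the values $1$ and $-1$ at these points. Then $q(y\pm rh)\ge q(y)+r/2$, and so

$$\tfrac12\big(\Pi(y+rh)+\Pi(y-rh)\big)\le\Pi(y)-\tfrac r2\mathbf e.\tag{13}$$

Let $\mathcal T$ be the following metric tree. Its vertices are the finite sequences $((r_1,\pm),\dots,(r_n,\pm))$ with positive rational $r_i$ and $\sum_ir_i\le1$. Its root $o$ is the empty sequence. A vertex $b$ is joined to each child $(b,(r,\pm))$ by a segment of length $r$. Define

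$$y_o:=0,\qquad y_{(b,(r,\pm))}:=y_b\pm r\,h(y_b,r).$$

The map $b\mapsto y_b$ is $1$-Lipschitz for the path metric $d_{\mathcal T}$.

*Step 2: an embedding into $X$.* Put $\epsilon_l:=2^l\omega^{-1}(2^{-l})$ for $l\ge1$. By (6), $(\epsilon_l)\in\ell_p$. Let $A_l$ be the countable set of points of $\mathcal T$ whose distance from $o$ is an integer multiple of $2^{-l}$. Index the sequence in (12) by the pairs $(l,a)$ with $a\in A_l$, and define

$$Jz:=\sum_{l\ge1}\epsilon_l\sum_{a\in A_l\cap[o,z]}\big[\min\{d_{\mathcal T}(a,z),\ 4\cdot2^{-l}-d_{\mathcal T}(a,z)\}\big]_+\,v_{l,a}.$$

For each $l$, the coefficients of the inner sum are $1$-Lipschitz in $z$, and at most four of them are nonzero at any point. Their vector is therefore $4$-Lipschitz into $\ell_1$. By (12), $J$ is Lipschitz, say of rank $\Lambda$. Also $Jo=0$.

Let $z\ne z'$, and choose $s=2^{-l}$ with $4s\le d_{\mathcal T}(z,z')<8s$. We may assume that $z$ is at distance at least $2s$ from the last common point of $[o,z]$ and $[o,z']$. There is $a\in A_l\cap[o,z]$ with $s\le d_{\mathcal T}(a,z)<2s$, and this $a$ is not on $[o,z']$. The coefficient of $v_{l,a}$ in $Jz-Jz'$ is thus at least $\epsilon_ls=\omega^{-1}(s)$. Hence

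$$d_{\mathcal T}(z,z')\le8\,\omega(\|Jz-Jz'\|).\tag{14}$$

*Step 3: extension to $X$.* Let $Z$ be the closure of the image of the vertex set under $J$. Consider the pseudometric

$$\rho(x,u):=\sup_{z\in Z}\big|\omega(\|x-z\|)-\omega(\|u-z\|)\big|$$

on $X$. We have $\rho(x,u)\le\omega(\|x-u\|)$, with equality on $Z$. By (14), the map $Jb\mapsto y_b$ is $\rho$-Lipschitz.

Every Lipschitz map from a subset of a metric space into $C[0,1]$ has a Lipschitz extension to the whole space [6, Chapter 1]. Applying this to the metric quotient of $(X,\rho)$, we get a $\rho$-Lipschitz extension $G:X\to Y$. Let $M$ be a $\rho$-Lipschitz constant of $\Pi\circ G$, and put

$$f_0(x):=\Pi(G(x))+(M+1)\,\omega(d_Z(x))\,\mathbf e.$$

Then $f_0$ is locally $\omega$-continuous, $f_0(0)=0$ and $q\circ f_0\ge0$.

*Step 4: the slopes of $f_0$.* Fix $w\in S^*$.

Suppose first that $\delta:=d_Z(x)>0$. For small $t>0$, choose $z\in Z$ with $\|x-z\|\le\delta+t^2$. Let $u$ be the point of $[x,z]$ at distance $t$ from $x$. Then $d_Z(u)\le\delta-t+t^2$. By concavity, $\rho(x,u)\le\omega(\delta)-\omega(\delta-t)$. Therefore

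$$wf_0(x)-wf_0(u)\ge(M+1)[\omega(\delta)-\omega(\delta-t+t^2)]-M[\omega(\delta)-\omega(\delta-t)]=\omega'_-(\delta)t+o(t).$$

So $|\nabla(wf_0)|(x)\ge1$.

Now fix $r_0>0$ with $8\omega(r_0)\le1/2$, and let $x\in Z$ with $\|x\|<r_0$. Given a rational $r\in(0,1/2)$, choose a vertex $b$ with

$$\|Jb\|<r_0,\qquad\|Jb-x\|\le\Lambda r,\qquad\|f_0(Jb)-f_0(x)\|\le r/4.$$

By (14), $d_{\mathcal T}(o,b)\le1/2$, so both children $(b,(r,\pm))$ exist. By (13), one of them, say $b'$, satisfies $wf_0(Jb')\le wf_0(x)-r/4$. Also $\|Jb'-x\|\le2\Lambda r$. Letting $r\to0$ gives $|\nabla(wf_0)|(x)\ge1/(8\Lambda)$.

*Step 5: conclusion.* Let $R$ be the radial retraction of $X$ onto the closed ball of radius $r_0$, and put

$$f(x):=f_0(Rx)-[\|x\|-r_0]_+\mathbf e.$$

This map is locally $\omega$-continuous. If $\|x\|\ge r_0$, moving radially outward shows that $|\nabla(wf)|(x)\ge1$. If $\|x\|<r_0$, Step 4 applies. After multiplying $f$ by a positive constant, all these slopes are at least $1$.

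On the ball of radius $r_0$ we have $q\circ f\ge0$. So for $t>0$ this ball misses $[f\le-t\mathbf e]$. Testing the error bound at $x=0$ gives $\sigma_{-t\mathbf e}\le t/r_0$. Finally, add a fixed vector $\gamma_0\in\Gamma$ to $f$. Since $\gamma_0-t\mathbf e\in\Gamma$ for small $t$, we get $\sigma_\Gamma=0$. □

**Corollary 5.1.** (i) *Let $X$ and $p$ be one of the following:*

- *an infinite-dimensional Hilbert space, with $p=2$;*
- *$\ell_p$, with $1<p<\infty$;*
- *$L_q[0,1]$, with $1<q<\infty$ and $p=\max\{q,2\}$.*

*Then (2) holds for all $(Y,K)$ and all locally $\omega$-continuous maps $f:X\to Y$ if and only if $I_p(\omega)=\infty$. If $\omega(t)=t\log^a(1/t)$ near $0$, with $a\ge0$, this means $a\le1/p$.*

(ii) *Let $X$ be a Banach space and $1/2<\theta<1$. Then (2) holds for all $(Y,K)$ and all locally $\theta$-Hölder maps $f:X\to Y$ if and only if $\dim X<\infty$.*

*Proof.* (i) These spaces have $(U_p)$ by Example 5.1, and each contains an isomorphic copy of $\ell_p$. Apply Theorems 5.1 and 5.2.

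(ii) In finite dimensions (H2) holds. In infinite dimensions, a suitable multiple of a normalized basic sequence satisfies (12) with $p=1$, and $I_1(t^\theta)<\infty$. □

**Remark 5.1.** We do not know whether the condition on $\omega$ in (H2) is optimal. For $\Gamma\ne Y$, we have proved $\mu_\Gamma=\nu_\Gamma$ only in the two cases stated in Theorem 5.1.

## 6. Slopes and weak sharp Pareto minima

In [10, Theorem 5.3], the existence of a weak sharp Pareto minimum is derived from the positivity of the left side of (1). If $\dim Y\ge2$, Remark 4.1 shows that this quantity vanishes as soon as a Pareto minimum exists. The freedom to choose $\Gamma$ removes this obstacle.

**Corollary 6.1.** *Let $K$ be generating and let $f$ be level closed. Suppose that $f(x)\le\alpha$ implies $f(x)=\alpha$. Let $\Gamma$ be an open upper set with $\alpha\in\operatorname{cl}\Gamma$ and $\mu_\Gamma\ge\tau>0$. Then $f^{-1}(\alpha)\ne\emptyset$ and*

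$$\frac\tau\lambda\,d(x,f^{-1}(\alpha))\le d_{-K}(f(x)-\alpha)\quad\text{for all }x\in\operatorname{dom}f.$$

*Proof.* Proposition 2.1 and Theorem 4.1 give $\sigma_\alpha\ge\sigma_{\operatorname{cl}\Gamma}=\sigma_\Gamma\ge\tau/\lambda$. Moreover, $[f\le\alpha]=f^{-1}(\alpha)$. □

**Example 6.1.** On the Euclidean plane, take $f(x)=(|x_1|,|x_2|)$, $K=\mathbb R^2_+$, $\alpha=0$ and $\Gamma=\operatorname{int}K$. A pair $(x,w)$ enters the definition of $\nu_\Gamma$ exactly when $w_i=0$ for every $i$ with $x_i=0$. For such a pair, $|\nabla(wf)|(x)=1$. By Theorem 5.1, $\mu_\Gamma=1$. Corollary 6.1 then gives the optimal constant $1$, whereas the left side of (1) is $0$.
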